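# Asymptotic Monotonicity of Stochastic Kriging with Maximum Likelihood Parameters on Random Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of stochastic kriging (SK) decreases as design points are added, provided that the model is correct and its parameters are known. We show that an asymptotic form of this property needs neither premise when the parameters are refitted by maximum likelihood. We assume independent uniform design points and Gaussian noise whose constant variance is known or separately estimated. The process variance is unrestricted, and the other parameters range over compact sets. For a Matérn correlation of fixed smoothness and any nonconstant Hölder continuous response, there is a $c>0$ such that, almost surely for all large $k$, the realized integrated squared error with $m$ points is smaller than with $k$ points whenever $m\ge k+k^{1-c}$. For general correlation families, we prove approximate monotonicity under conditions that can be checked on the fits. For a linear kernel with high-dimensional Gaussian inputs, we show that maximum likelihood removes double descent whenever the earlier fit is away from the lower limit on the nugget ratio.

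**Keywords:** simulation • stochastic kriging • maximum likelihood • learning curves

## 1. Introduction

Stochastic kriging (Ankenman et al. 2010) approximates a simulation response surface by a Gaussian random field conditioned on noisy outputs. Sequential experiments rely on the belief that more design points give a better metamodel. Wang and Hu (2018) justify this belief when the model parameters are known. In practice the parameters are refitted as data arrive, and the response is a fixed function that need not resemble a draw from the fitted model. Wang and Hu close by asking how much of the monotonicity survives estimation.

There are reasons to expect that little survives. Empirical risk minimizers can deteriorate with more data (Loog et al. 2019), and so can ridge regression with a predetermined penalty (Hastie et al. 2022). The likelihood maximizer can jump between distant modes. Moreover, for a fixed response it generally does not minimize prediction error, even asymptotically (Wahba 1985).

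Existing positive results avoid these difficulties. Nakkiran et al. (2021) and Patil and Du (2023) prove monotonicity for ridge regression with the risk-optimal penalty. Bousquet et al. (2022) and Patil et al. (2022) modify a learner by adding validation steps. Sellke and Yin (2025) treat maximum likelihood in correctly specified Gaussian and gamma families under logarithmic loss. Hodgkinson et al. (2023) study monotonicity of the optimized marginal likelihood itself in the input dimension. Work on estimated Gaussian process parameters gives efficiency or parameter asymptotics under a correct model (Putter and Young 2001, Qaqish et al. 2026), or convergence rates for a fixed response (Szabó et al. 2013). A rate does not order the errors at two comparable sample sizes.

We study the unmodified plug-in predictor on independent uniform designs with constant noise variance. Our main result, Theorem 2, covers Matérn correlations of fixed smoothness and every nonconstant Hölder response. It shows that the *realized* error eventually falls whenever the design grows by a fraction $k^{-c}$. The smoothness of the response need not match that of the model, and the parameter estimates need not converge. Theorem 1 gives a conditional, approximate version for general families, including the Gaussian correlation used by Wang and Hu. Theorem 3 treats a high-dimensional linear model with an estimated nugget, away from the interpolation boundary.

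All three results have the same explanation. After a change of scale, the negative log-likelihood of each model is approximately affine in $k$. The slope of a minimum of affine functions cannot increase. The likelihood equation for the process variance then identifies this slope with an increasing function of the true error. That equation is classical (MacKay 1992), and Marion and Saad (1995) compared likelihood tuning with generalization error in a linear model. To our knowledge, the monotonicity that follows from it is new.

Section 2 describes the setting. Section 3 presents the results for SK, Section 4 treats the high-dimensional model, and Section 5 concludes. The longer proofs are in the supplement.

## 2. Stochastic Kriging with Estimated Parameters

Let $\mathscr X=[0,1]^d$. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathscr X)$. A subscript $k$ denotes their empirical versions, averaged over $x_1,\dots,x_k$.

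**Assumption 1.** *The points $x_1,x_2,\dots$ are i.i.d. uniform on $\mathscr X$. The averaged outputs are $y_i=f(x_i)+\xi_i$, where $f$ is bounded and the $\xi_i$ are i.i.d. $\mathcal N(0,\sigma^2)$, with $\sigma>0$, independent of the design. An estimate $\hat\sigma_k^2>0$ is available, and for every $J$ there is a $C$ such that*
$$\mathbb P\big(|\hat\sigma_k^2-\sigma^2|>C\sqrt{\log k/k}\big)\le Ck^{-J}.$$

A known variance and the pooled sample variance both qualify. Constant variance of the averages is what the replication rule of Wang and Hu (2018, Remark 2) is designed to produce.

The working model has constant trend $\beta$ and covariance $\tau^2R_\theta$.

**Assumption 2.** *The parameters $\beta$ and $\theta$ range over compact subsets of Euclidean spaces, and $\tau^2$ ranges over $[0,\infty)$. Each $R_\theta$ is a continuous correlation kernel, and $\theta\mapsto R_\theta$ is Hölder continuous in the supremum norm.*

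It is essential to parameterize a model as
$$\omega=(\beta,a),\qquad a=\kappa R_\theta,\qquad \kappa=k\tau^2/\hat\sigma_k^2 .$$
Because $\tau^2$ is unrestricted, the set of models does not depend on $k$.

Let $\mathbf a=[a(x_i,x_j)]$, $\mathbf a(x)=[a(x,x_i)]$ and $\mathbf r=[y_i-\beta]$. The SK predictor is $\hat y=\beta+\hat h$, where $\hat h(x)=\mathbf a(x)^\top(\mathbf a+kI)^{-1}\mathbf r$. The largest mean squared error that the model reports, with $\beta$ treated as known, is
$$v=\frac{\hat\sigma_k^2}{k}\max_x\big\{a(x,x)-\mathbf a(x)^\top(\mathbf a+kI)^{-1}\mathbf a(x)\big\}.$$

Let $\mathcal H_a$ be the reproducing kernel Hilbert space of $a$, with norm $\|\cdot\|_a$. Then $\hat h$ attains the minimum in
$$Q=\mathbf r^\top(\mathbf a+kI)^{-1}\mathbf r=\min_{q\in\mathcal H_a}\big\{\|y-\beta-q\|_k^2+\|q\|_a^2\big\}.\tag{1}$$
Put $\hat G=\log\det(I+\mathbf a/k)$ and $\hat N=\operatorname{tr}\mathbf a(\mathbf a+kI)^{-1}$. Maximizing the likelihood over $(\beta,\tau^2,\theta)$ amounts to minimizing
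$$\Lambda_k(\omega)=Q+\hat\sigma_k^2\hat G/k .$$

Let $\hat\omega_k$ be any measurably chosen global minimizer. Its realized integrated squared error is $\mathrm{ISE}_k=\|\hat y-f\|^2$. Differentiating $\Lambda_k$ with respect to $\log\kappa$ shows that $\hat\omega_k$ satisfies
$$\|\hat h\|_a^2=\hat\sigma_k^2\hat N/k .\tag{2}$$
This also holds when $\kappa=0$.

## 3. Monotonic Performance of the Plug-in Predictor

### 3.1. An Idealized Likelihood

Regard $a$ as an integral operator on $L^2$, and define
$$W=a(I+a)^{-1},\qquad g=f-\beta,\qquad h=Wg,\qquad b=g-h .$$
Let $w_j$ be the eigenvalues of $W$, and let $g_j$ be the coordinates of $g$ in a complete orthonormal eigenbasis. Set
$$B=\|b\|^2,\qquad P=\|h\|_a^2=\sum g_j^2w_j(1-w_j),\qquad A=B+P=\sum g_j^2(1-w_j),$$
$$N_1=\sum w_j,\qquad N_2=\sum w_j^2,\qquad G=-\sum\log(1-w_j),\qquad H=G-N_1 .$$
None of these depends on $k$.

Suppose for a moment that $f$ is observed in white noise of intensity $\sigma^2/k$. The predictor then has expected error $\rho_k=B+\sigma^2N_2/k$. Up to an increasing affine map, its expected negative log-likelihood is $F_k=A+\sigma^2H/k$.

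**Proposition 1.** *Consider any set of models that is closed under positive scaling of $a$. If $k<m$, and $\omega_k$ and $\omega_m$ minimize $F_k$ and $F_m$, then*
$$\rho_m(\omega_m)=A(\omega_m)\le A(\omega_k)=\rho_k(\omega_k).$$

**Proof.** The derivatives of $A$ and $H$ with respect to the logarithm of the scale are $-P$ and $N_2$. A minimizer of $F_k$ therefore has $P=\sigma^2N_2/k$, so $\rho_k=B+P=A$. Adding $kF_k(\omega_k)\le kF_k(\omega_m)$ to $mF_m(\omega_m)\le mF_m(\omega_k)$ gives $(m-k)\{A(\omega_m)-A(\omega_k)\}\le0$. □

Predetermined parameters lack this property. If $f=\beta$ and the working covariance has $N$ nonzero eigenvalues, all equal to $\lambda$, then $\rho_k=\sigma^2Nk\lambda^2/(\sigma^2+k\lambda)^2$. This increases until $k=\sigma^2/\lambda$.

### 3.2. General Correlation Families

Equip $\mathcal H_a$ with the norm $\|q\|_*^2=\|q\|^2+\|q\|_a^2$. Its reproducing kernel is then the integral kernel $w(x,x')$ of $W$. Completing the square gives
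$$\|g-q\|^2+\|q\|_a^2=A+\|q-h\|_*^2,\qquad q\in\mathcal H_a.\tag{3}$$
Define
$$L=\log k,\qquad D=1+\max_xw(x,x),\qquad t=DL/k,$$
$$e=t^{3/2}+\sqrt{At(t+P)}+\sqrt{(P+N_2/k)L/k}+L/k,$$
$$Z_k(b)=\|b\|_k^2-\|b\|^2+2\langle\xi,b\rangle_k .$$

A statement holds *with high probability* (whp) if, for every $J$, it holds with probability at least $1-Ck^{-J}$. The constant $C$, and those implicit in $O(\cdot)$, $\lesssim$ and $\asymp$, may depend on $J$ and on the fixed objects in the assumptions. They do not depend on $k$ or $\omega$. Note that $\|q\|_\infty^2\le D\|q\|_*^2$ and $\|h\|_*\le\|g\|$. Hence $\|b\|_\infty^2\lesssim D$.

**Lemma 1.** *Let Assumptions 1 and 2 hold, and fix $J_0$. Whp, simultaneously for all models with $\kappa\le k^{J_0}$ and $t\le L^{-1/4}$,*
$$\|\hat y-f\|^2+\|\hat h\|_a^2=A+\sigma^2N_1/k+O(e),\tag{4}$$
$$\|\hat h\|_a^2=P+\sigma^2(N_1-N_2)/k+O(e),\tag{5}$$
$$\Lambda_k=\|\xi\|_k^2+Z_k(b)+A+\sigma^2H/k+O(e),\tag{6}$$
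$$|\hat N-N_1|+|\hat G-G|\lesssim kt^{3/2},\qquad v+1/k\asymp D/k,\qquad\|\hat h-h\|_\infty^2\lesssim Dt.\tag{7}$$
*For any two such models, with $\Delta=b-b'$ and $\psi=b^2-b'^2$,*
$$|Z_k(b)-Z_k(b')|\lesssim(\|\psi\|+\|\Delta\|)\sqrt{L/k}+(1+\|\psi\|_\infty+\|\Delta\|_\infty)L/k.\tag{8}$$
*The last bound also holds with $b'=0$.*

**Proof.** See Section S1. □

If $\hat\omega_k$ is in the range of Lemma 1, then (2) and (7) give $\|\hat h\|_a^2=\sigma^2N_1/k+O(t^{3/2})$. Equations (4) and (5) become
$$\mathrm{ISE}_k=A+O(e),\qquad P=\sigma^2N_2/k+O(e).\tag{9}$$

To compare two design sizes, let $k<m\le3k$ and $\delta=m/k-1$. Put $\omega_1=\hat\omega_k$ and $\omega_2=\hat\omega_m$. For $s\in[0,1]$, obtain $\omega_3$ from $\omega_1$ by multiplying its kernel by $1+s$. Subscripts on $A,P,H,b,e$ refer to these models.

**Lemma 2.** *Suppose that the conclusions of Lemma 1 and the variance bound in Assumption 1 hold for these three models at both sizes. Let*
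$$\mathcal E=e_1+e_2+|Z_k(b_1)-Z_k(b_2)|+|Z_m(b_2)-Z_m(b_3)|.$$
*Then*
$$\delta(A_2-A_1)\le-sP_1\Big\{\frac{1+\delta}{1+s}-(1+s)\Big\}+C\mathcal E,\tag{10}$$
$$H_2/k\lesssim|A_2-A_1|+H_1/k+\mathcal E.\tag{11}$$

**Proof.** Scaling replaces $1-w_j$ by $(1-w_j)/(1+sw_j)$. Using $\log(1+x)\le x$, we get
$$\frac{sP_1}{1+s}\le A_1-A_3\le sP_1,\qquad 0\le H_3-H_1\le s(1+s)N_2(\omega_1).\tag{12}$$
Scaling changes $A,P,N_2,D$ by bounded factors, so $e_3\lesssim e_1$. Replacing $k$ by $m$ also changes each $e_i$ by a bounded factor. Optimality and (6) now give
$$kA_1+\sigma^2H_1\le kA_2+\sigma^2H_2+Ck\mathcal E,$$
$$mA_2+\sigma^2H_2\le mA_3+\sigma^2H_3+Ck\mathcal E.$$
Add these inequalities, and use (12) and $\sigma^2N_2(\omega_1)=kP_1+O(ke_1)$, to obtain (10). The second inequality gives (11), because $A_3\le A_1$ and $N_2\le2H$. □

**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix $J,\delta_0,\eta>0$. There is a $C$ such that the following holds with probability at least $1-Ck^{-J}$. Suppose that $(1+\delta_0)k\le m\le3k$, and that the fits at sizes $k$ and $m$ exist and both satisfy*
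$$\hat\tau^2\le k^J,\qquad\|\hat y\|_\infty\le J,\qquad v\le(\log k)^{-2}.$$
*If $\bar v$ is the larger of their two values of $v$, then*
$$\mathrm{ISE}_m\le(1+\eta)\,\mathrm{ISE}_k+C\Big\{\frac{\log k}{k}+(\bar v\log k)^{3/2}\Big\}.$$

**Proof.** See Section S2. □

**Remark 1.** For the Gaussian correlation, the first condition implies the third whp, and the remainder is $O(\log k/k)$. Indeed, if $\kappa$ is polynomial in $k$, Taylor's theorem shows that for large $k$ each $q\in\mathcal H_a$ is uniformly within $\|q\|_a$ of a polynomial $p$ of degree $\lceil L\rceil$. Nikolskii's inequality $\|p\|_\infty^2\lesssim L^{2d}\|p\|^2$ gives $D\lesssim L^{2d}$, and (7) applies.

### 3.3. Matérn Correlations

For Matérn correlations, the side conditions, the factor $1+\eta$ and the remainder can all be removed.

**Assumption 3.** *$R_\theta$ is the Matérn correlation of fixed smoothness $\nu>0$, evaluated at the distance $\{\sum_\ell\theta_\ell(x_\ell-x'_\ell)^2\}^{1/2}$, with $\theta$ in a compact subset of $(0,\infty)^d$. The response $f$ is nonconstant and Hölder continuous with some positive exponent.*

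**Lemma 3.** *Under Assumptions 1–3, $\hat\omega_k$ exists almost surely. There is a $c_0>0$ such that, whp, this model satisfies*
$$k^{c_0}\le D\le k^{1-c_0},\qquad A\le k^{-c_0},\qquad 1/\kappa\lesssim P\asymp H/k\asymp D/k .$$

**Proof.** See Section S3. □

**Theorem 2.** *Under Assumptions 1–3, there is a $c>0$ such that, for every $J$, with probability at least $1-C_Jk^{-J}$,*
$$\mathrm{ISE}_m\le\mathrm{ISE}_k-1/k\qquad\text{for all }m\ge k+k^{1-c}.\tag{13}$$
*Consequently, (13) holds almost surely for all large $k$. In addition, $\mathbb E\min(\mathrm{ISE}_m,1)<\mathbb E\min(\mathrm{ISE}_k,1)$ for all large $k$ and all such $m$.*

**Proof.** See Section S4. □

**Remark 2.** Suppose that $f$ is a random field with nonconstant Hölder paths, independent of the design and the noise, and that $\sigma^2$ is known or estimated by pooling. The almost sure conclusion then applies conditionally on $f$, whether or not the covariance of the field belongs to the fitted family.

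## 4. A High-Dimensional Model with an Estimated Nugget

In Section 3 the effective dimension $D$ is small relative to $k$. Double descent occurs when the two are comparable. The same mechanism works in that regime if the nugget is also fitted by likelihood.

Let the $x_i$ be i.i.d. $\mathcal N(0,\Sigma)$ in $\mathbb R^d$, let $f(x)=\mathbf c^\top x$, and let the noise be as in Assumption 1. Measure ISE under $\mathcal N(0,\Sigma)$. Fit a zero-mean model with kernel $\tau^2x^\top x'$ and nugget $\varsigma^2$. The likelihood is maximized over $\varsigma^2>0$ and $\lambda=\varsigma^2/(k\tau^2)\in[\lambda_0,\infty]$, where $\lambda_0>0$ is fixed.

**Theorem 3.** *Let $d\to\infty$ with $k/d\to\phi_1$ and $m/d\to\phi_2$, where $0<\phi_1<\phi_2<\infty$. Suppose that $|\mathbf c|$ is bounded and that the eigenvalues of $\Sigma$ are bounded away from $0$ and $\infty$. Then, for every $\eta>0$,*
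$$\mathbb P\big(\hat\lambda_k\ge2\lambda_0\ \text{ and }\ \mathrm{ISE}_m>\mathrm{ISE}_k+\eta\big)\to0 .$$

**Proof.** See Section S5. □

## 5. Conclusion

With known parameters, SK is monotone because it is the optimal predictor. With estimated parameters and a fixed response it is generally not optimal. Nevertheless, on random designs with constant noise variance, the likelihood equation restores monotonicity. It does so strictly and almost surely in the setting of Theorem 2, and approximately in that of Theorem 1.

The results concern integrated error and growing batches of points. They do not establish monotonicity of the expected error after each single point, or at each prediction point. Greedy designs, unknown variance functions and gradient observations are also not covered.

## Supplement: Proofs

### S1. Proof of Lemma 1

We use operator concentration, as is standard for kernel ridge regression (Caponnetto and De Vito 2007). The following known bounds hold whp.

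- **(C1)** For i.i.d. Hilbert-space vectors with $\|Y\|\le M$ and $\mathbb E\|Y\|^2\le S^2$, the centered average of $k$ copies has norm $\lesssim S\sqrt{L/k}+ML/k$ (Pinelis 1994).
- **(C2)** The same bound holds in operator norm for centered self-adjoint operators with $\|Y\|\le M$, $\|\mathbb EY^2\|\le S^2$ and $\operatorname{tr}\mathbb EY^2\le kS^2$ (Minsker 2017).
- **(C3)** A centered Gaussian vector $z$ with covariance $\Gamma$ satisfies $|\|z\|^2-\operatorname{tr}\Gamma|\lesssim\|\Gamma\|_{HS}\sqrt L+\|\Gamma\|L$ (Laurent and Massart 2000).

First fix a model with $\kappa\le k^{J_0}$ and $t\le2L^{-1/4}$. Work in $(\mathcal H_a,\|\cdot\|_*)$, and write $w_x=w(x,\cdot)$.

*Design terms.* In this space $W=\mathbb E\,w_x\otimes w_x$, and $I-W$ represents the form $\|\cdot\|_a^2$. Let $\hat W=k^{-1}\sum w_{x_i}\otimes w_{x_i}$ and $E=\hat W-W$. We have $\|w_x\|_*^2\le D$ and $\mathbb E(w_x\otimes w_x)^2\preceq DW$. Thus (C1) and (C2) give, for $M\in\{I,I-W\}$,
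$$\|E\|\lesssim\sqrt t,\qquad\|E\|_{HS}+|\operatorname{tr}ME|\lesssim D\sqrt{L/k}.$$
The operator $I+E$ represents the form $\|\cdot\|_k^2+\|\cdot\|_a^2$. Therefore
$$\hat G-G=\log\det(I+E),\qquad\hat N=\operatorname{tr}(I+E)^{-1}\hat W,\qquad v=\frac{\hat\sigma_k^2}{k}\max_x\langle w_x,(I+E)^{-1}w_x\rangle_* .$$
Since $|\log\det(I+E)-\operatorname{tr}E|\le\|E\|_{HS}^2$ when $\|E\|\le1/2$, the first two claims in (7) follow.

*The estimation error.* Put $u=\hat h-h$. The first-order condition in (3) is $\langle h,q\rangle_a=\langle b,q\rangle$. Expanding (1) around $h$ therefore gives
$$u=(I+E)^{-1}(z_0+z_1),\qquad Q=\|\xi\|_k^2+Z_k(b)+A-\langle u,(I+E)u\rangle_*,\tag{14}$$
where
$$z_0=k^{-1}\sum\xi_iw_{x_i},\qquad z_1=k^{-1}\sum b(x_i)w_{x_i}-\mathbb E\,b(x)w_x .$$
By (C1) and $\|b\|_\infty^2\lesssim D$, we have $\|z_1\|_*\lesssim\sqrt{At}+t$.

Given the design, $z_0$ is Gaussian with covariance $\sigma^2\hat W/k$. Also $\|\hat W\|\lesssim1$ and $\|\hat W\|_{HS}\le\sqrt{N_2}+\|E\|_{HS}$. For $M\in\{I,I-W\}$, (C3) yields
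$$\langle z_0,Mz_0\rangle_*=\sigma^2\operatorname{tr}(MW)/k+O\big(\sqrt{N_2L}/k+t^{3/2}+L/k\big).$$
In particular, $\|z_0\|_*\lesssim\sqrt t$. Because $A\lesssim1$, it follows that $\|u-z_0\|_*\lesssim\sqrt{At}+t$ and $\|u\|_*\lesssim\sqrt t$. This proves the last claim in (7), and also
$$\|u\|_*^2=\sigma^2N_1/k+O(e),\qquad\|u\|_a^2=\sigma^2(N_1-N_2)/k+O(e).\tag{15}$$

*The three expansions.* Equation (3) with $q=\hat h$, together with (15), gives (4).

For (5), write $\|\hat h\|_a^2=P+2\langle(I-W)h,u\rangle_*+\|u\|_a^2$. Here $\|(I-W)h\|_*^2\le P$. A Gaussian tail bound for $z_0$ and the bound on $u-z_0$ show that the middle term is
$$O\big(\sqrt{PL/k}+\sqrt P(\sqrt{At}+t)\big)=O(e).$$

For (6), combine (14), (15) and (7) with two further bounds. The first is $|\langle u,Eu\rangle_*|\lesssim t^{3/2}$. The second is $G\le N_1\{1+\log(1+\k\kappa/\k)\}$ in the form $G\le N_1\{1+\log(1+\kappa)\}\lesssim DL$, which gives $|\hat\sigma_k^2-\sigma^2|G/k\lesssim t^{3/2}$.

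For a fixed pair of models, (8) is the scalar Bernstein inequality applied to $\psi(x_i)$ and $\xi_i\Delta(x_i)$.

*Uniformity.* Whp $\max_i|\xi_i|\le k$. On that event, the quantities in the lemma are Lipschitz in $(\beta,a)$ for the supremum norm, with constants polynomial in $k$. For the empirical quantities, this follows from $\|(\mathbf a+kI)^{-1}\|\le1/k$. For the population quantities, it follows from
$$w(x,x')=a(x,x')-\langle a(x,\cdot),(I+a)^{-1}a(x',\cdot)\rangle,\qquad G=\int_0^1N_1(sa)\,\frac{ds}{s}.$$
The error bounds are Hölder continuous in these quantities and are at least $1/k$. By Assumption 2, a net of any prescribed polynomial accuracy has polynomial size. A union bound over the net, and over pairs in it, completes the proof. □

### S2. Proof of Theorem 1

Apply Lemma 1 with $J_0=J+2$ at every size from $k$ to $3k$. We may assume that $k$ is large.

Suppose that one of the fits has $t>L^{-1/4}$ at its own size. Decrease $\kappa$ until $t=L^{-1/4}$. This can only decrease $v$, and (7) then gives $v\gtrsim L^{-5/4}$, contrary to the hypothesis. Hence (7) applies to both fits and gives
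$$t\lesssim T:=(\bar v+1/k)L\lesssim1/L .$$
Both fits are thus in the range of Lemma 1 at both sizes.

For either fit, (9) gives $N_2/k\lesssim A+e$. Insert this into the definition of $e$, absorb the term $\sqrt{eL/k}$, and use $t\sqrt A\le A\sqrt t+t^{3/2}$. The result is
$$e\lesssim U:=A\sqrt T+\sqrt{AL/k}+T^{3/2}+L/k .$$
The bound on $\hat y$ and (7) give $\|b\|_\infty^2\lesssim1+Dt$. By (8), at both sizes,
$$|Z(b)|\lesssim\sqrt{A(L/k+t^2)}+L/k+t^2\lesssim U .$$

Take $s=0$ in Lemma 2. For each fixed $\varepsilon>0$ and large $k$,
$$\mathcal E\le\varepsilon(A_1+A_2)+C_\varepsilon(T^{3/2}+L/k).$$
By (10) and (9),
$$A_2-A_1\le C\mathcal E/\delta_0,\qquad|\mathrm{ISE}_k-A_1|+|\mathrm{ISE}_m-A_2|\le C\mathcal E .$$
Choose $\varepsilon$ small in terms of $\eta$ and $\delta_0$, and note that $T^{3/2}\lesssim(\bar vL)^{3/2}+L/k$. □

### S3. Proof of Lemma 3

Let $p=\nu+d/2$ and $\gamma=d/(2p)<1$. We use the following standard facts, uniformly in $\theta$ (Wendland 2005, Chapters 10 and 12; Edmunds and Triebel 1996):

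- The native norm of $R_\theta$ is equivalent to the Sobolev norm of $H^p(\mathscr X)$.
- The eigenvalues of $R_\theta$ on $L^2$ are $\asymp j^{-1/\gamma}$.
- $\|q\|_\infty\lesssim\|q\|^{1-\gamma}\|q\|_{H^p}^\gamma$.
- The smallest eigenvalue of $[R_\theta(x_i,x_j)]$ is $\gtrsim\min_{i\ne j}|x_i-x_j|^{2\nu}$.

The last fact shows that $\Lambda_k\to\infty$ as $\kappa\to\infty$, so a minimizer exists almost surely. The other facts give
$$D\asymp N_2\asymp H\asymp\kappa^\gamma\qquad(\kappa\ge1).\tag{16}$$

Using a mollification of $g$ in (3) gives $A\lesssim\kappa^{-\alpha}$ for some $\alpha>0$. In the other direction, $A\ge\|g\|^2/(1+\kappa)$, and $P\ge\langle g,R_\theta g\rangle/(4\kappa)$ when $\kappa\ge1$. Both numerators are bounded away from zero by compactness, since $f$ is nonconstant and the Matérn spectral density is positive. Thus $A\gtrsim1/(1+\kappa)$, and $P\gtrsim1/\kappa$ when $\kappa\ge1$.

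*The fitted scale is not small.* For $\kappa\le k^{1/(2\gamma)}$ we have $D\lesssim\sqrt k$. Equations (6) and (8) then give
$$\Lambda_k-\|\xi\|_k^2=A+O(k^{-1/5}).$$
Taking $\kappa=k^{1/(2\gamma)}$ shows that, for some $c_1\in(0,1/5]$,
$$\min\Lambda_k-\|\xi\|_k^2\lesssim k^{-c_1}.\tag{17}$$
The lower bound on $A$ now forces $\hat\kappa\gtrsim k^{c_1}$.

*The fitted scale is not large.* Given a probability exponent $J$, choose $J'$ so large that, with probability $1-O(k^{-J})$, all the correlation matrices have smallest eigenvalue at least $k^{2-J'}$. For $\kappa>k^{J'}$ we then have $\hat G\ge k\log k$, which is incompatible with (17).

For $\kappa\le k^{J'}$, put $M=(I+\mathbf a/k)^{-1}$. Then $0\preceq M\preceq I$, $\operatorname{tr}M=k-\hat N$, and
$$kQ\ge\xi^\top M\xi+2\mathbf g^\top M\xi,\qquad\mathbf g=[g(x_i)].$$
Apply (C3) and a Gaussian tail bound conditionally on the design, followed by the net argument of Section S1. Uniformly in the model,
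$$\Lambda_k-\|\xi\|_k^2\ge\hat\sigma_k^2(\hat G-\hat N)/k-C\sqrt{L/k}.$$
The difference $\hat G-\hat N$ increases with $\kappa$. At $\kappa^\gamma=k^{1-c_1/2}$, it is $\gtrsim k^{1-c_1/2}$ by (7) and (16). Comparison with (17) gives $\hat\kappa^\gamma\le k^{1-c_1/2}$.

These estimates prove the claims about $D$ and $A$, with an exponent $c_0$ that does not depend on $J$. They also imply
$$e\lesssim k^{-c_0/3}(P+D/k).\tag{18}$$
Now (9) and (16) give $P\asymp D/k\asymp H/k$. □

### S4. Proof of Theorem 2

The error may lie on a plateau, where $P$ is much smaller than $A$. We must therefore control fluctuations relative to the possible decrease. Let $k<m\le3k$. Use the models of Lemma 2 with $s=\sqrt{1+\delta/2}-1$, and put
$$\Xi=P_1+P_2+|A_2-A_1| .$$
By Lemma 3 and (12), all three models are in the range of Lemma 1 at both sizes. They satisfy $D\lesssim k\Xi$ and $1/\kappa\lesssim P\lesssim\Xi$, and their values of $A$ differ by $O(\Xi)$. Moreover, $k^{c_0-1}\lesssim\Xi\lesssim k^{-c_0}$.

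*The three bias functions are close.* Take any two of the models, labeled $\omega$ and $\omega'$ so that $\kappa'\ge\kappa$. Constants belong to $H^p$, so we may apply (3) for $\omega'$ with $q=\beta+h-\beta'$. Then $g'-q=b$ and $q-h'=b'-b$. Norm equivalence gives $\|q\|_{a'}^2\lesssim P+1/\kappa$. Hence, in the $*$-norm of $\omega'$,
$$\|b-b'\|_*^2=B+\|q\|_{a'}^2-A'\le A-A'+C(P+1/\kappa)\lesssim\Xi .$$
In the notation of (8), it follows that
$$\|\Delta\|\lesssim\sqrt\Xi,\qquad\|\Delta\|_\infty\lesssim\sqrt k\,\Xi,\qquad\|\psi\|\lesssim k^{(1-c_0)/2}\,\Xi,\qquad\|\psi\|_\infty\lesssim k\,\Xi^{3/2}.$$
The last two bounds use $\psi=\Delta(b+b')$, $\|b\|^2\le A$ and $\|b\|_\infty^2\lesssim D$.

Equations (8) and (18) now give $\mathcal E\lesssim k^{-c_0/3}\Xi$. By (11) and Lemma 3, $P_2\lesssim P_1+|A_2-A_1|+\mathcal E$. Therefore
$$\mathcal E\lesssim k^{-c_0/3}\big(P_1+|A_2-A_1|\big).\tag{19}$$

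*The decrease dominates the fluctuations.* Since $s\ge\delta/5$ and $1+s\le\sqrt2$, inequality (10) gives
$$A_2-A_1\le-\delta P_1/15+C\mathcal E/\delta .$$
Take $c=c_0/9$ and suppose that $\delta\ge k^{-c}$. By (19), the last term is $o(\delta)(P_1+|A_2-A_1|)$, uniformly in $m$. For large $k$, this forces $A_2-A_1\le-\delta P_1/20$. It then follows from (19) that $\mathcal E=o(|A_2-A_1|)$. By (9) and $P_1\gtrsim k^{c_0-1}$,
$$\mathrm{ISE}_m-\mathrm{ISE}_k\le-\delta P_1/30\le-1/k .$$

*All larger designs.* A union bound makes this conclusion simultaneous over all admissible pairs of sizes at least $k$. If $m>3k$, double the smaller size repeatedly until the remaining ratio lies in $(3/2,3]$, and chain the inequalities. This proves (13).

The almost sure statement follows from the Borel–Cantelli lemma. For the expectation, take $J=2$ and note that $\mathrm{ISE}_k<1$ on the good event when $k$ is large. □

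### S5. Proof of Theorem 3

The empirical quantities now refer to the kernel $x^\top x'/\lambda$. Let the population quantities refer to $x^\top x'/\varrho$, acting on $L^2(\mathcal N(0,\Sigma))$, where $\varrho$ is the unique positive solution of
$$\lambda=\varrho\{1-N_1(\varrho)/k\}.$$
This solution increases with $\lambda$ and decreases with $k$. For fixed $\lambda>0$, the deterministic equivalents for ridge regression (Rubio and Mestre 2011, Hastie et al. 2022) state that, up to $o_{\mathbb P}(1)$,
$$\frac{\hat N}{k}=\frac{N_1}{k},\qquad Q=\frac\lambda\varrho(\sigma^2+A),\qquad\sigma^2+\mathrm{ISE}=\frac{\sigma^2+B}{1-N_2/k}.\tag{20}$$
These formulas are usually stated after averaging over the noise. The noise fluctuations vanish by Chebyshev's inequality, because the sample covariance has bounded norm with probability tending to one. On that event both sides are equicontinuous in $1/\lambda\in[0,1/\lambda_0]$, so (20) holds uniformly.

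We have $d\hat G/d\log\lambda=-\hat N$, $dH/d\log\varrho=-N_2$ and $d\lambda/d\varrho=1-N_2/k$. Integrating the first equivalent from $\lambda=\infty$ gives
$$\hat G/k=H/k+\log(\varrho/\lambda)+o_{\mathbb P}(1).$$
After the nugget is profiled out, the criterion is therefore, uniformly,
$$\log Q+\hat G/k=\log(\sigma^2+A)+H/k+o_{\mathbb P}(1).$$

It suffices to argue along subsequences on which $A$, $B$, $N_1/d$, $N_2/d$ and $H/d$ converge uniformly in $\varrho\in[\lambda_0,\infty]$. Every subsequence has such a further subsequence, by the Arzelà–Ascoli theorem. Keep the names $A$, $B$ and $P=A-B$ for the limits, and write $\bar N_2$ and $\bar H$ for the last two. The limiting criteria are
$$F_i(\varrho)=\log(\sigma^2+A)+\bar H/\phi_i,\qquad\varrho\in[\ell_i,\infty],$$
where $\ell_2\le\ell_1$ correspond to $\lambda_0$. The fitted values approach the sets of minimizers in probability. It is thus enough to compare a minimizer $\varrho_1>\ell_1$ of $F_1$ with any minimizer $\varrho_2$ of $F_2$.

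The derivative $dF_i/d\log\varrho$ equals $P/(\sigma^2+A)-\bar N_2/\phi_i$, and both terms vanish at $\varrho=\infty$. This derivative is zero at $\varrho_1$ and nonnegative at $\varrho_2$. Substitution in (20) shows that the first limiting ISE equals $A(\varrho_1)$ and the second is at most $A(\varrho_2)$.

If $\varrho_2\le\varrho_1$, then $A(\varrho_2)\le A(\varrho_1)$ because $A$ is nondecreasing. Otherwise both values are feasible for both problems. Adding $\phi_1F_1(\varrho_1)\le\phi_1F_1(\varrho_2)$ to $\phi_2F_2(\varrho_2)\le\phi_2F_2(\varrho_1)$ gives the same inequality. □
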